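# Dimension-Explicit Minimax Rates for Stochastic Batched Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex function on $[0,1]^d$ with $M$ rounds of $n$ simultaneous noisy queries. Duchi, Ruan, and Yun (2018) gave bounds on the best possible error and asked how it depends on the dimension. We prove upper and lower bounds whose ratio is at most $C^{\min(M,d)}$, where $C$ is independent of $n$, $d$, $M$, and the confidence level. The bounds cover Lipschitz convex and smooth strongly convex functions, with both zeroth- and first-order oracles. For fixed $M$ they determine the error up to a constant uniformly in the dimension. For fixed $d$ they determine it up to a constant uniformly in the number of rounds, with no logarithmic gap. For smooth strongly convex functions we also find the number of rounds needed for any accuracy, up to a dimension-free factor. In particular, matching $n$ sequential queries takes $\Theta(d\log(1+\frac{\log n}{d}))$ rounds.

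**Keywords:** stochastic convex optimization, rounds of adaptivity, dimension dependence, mixed volumes

## 1. Introduction

When many evaluations can run at once, the time an optimization method takes is governed by how often it must wait for answers. It is then natural to ask what accuracy $M$ rounds of $n$ noisy queries can achieve, and how the answer changes with the number of variables $d$.

Duchi et al. (2018) formulated this problem. For smooth strongly convex functions they identified the rates
$$n^{-\frac12\left(1-(\frac d{d+4})^M\right)}\quad\text{and}\quad n^{-\left(1-(\frac d{d+2})^M\right)}$$
for noisy values and noisy gradients, respectively. For Lipschitz functions with noisy values they gave a lower bound, and matched its exponent when $d=1$ or $M=1$. With noisy subgradients they treated only $d=1$. Their lower bounds lose a factor $e^{\Theta(\sqrt{\log n})}$ and are proved for large $n$. Their upper bounds for the smooth class carry a factor $d^{\Theta(\min(M,d))}$. They list the dependence on dimension and the general Lipschitz case as open questions.

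We address both. In all four cases we give an explicit rate $R$ such that the minimax error lies between $c^{\min(M,d)}R$ and $C^{\min(M,d)}R$. For example, with noisy subgradients of a Lipschitz function and any fixed $M$, the error at confidence $1-\delta$ has order
$$\sqrt d\,\Big(\frac{\log(1/\delta)}{n}\Big)^{\min\{M/d,\;1/2\}},$$
with constants free of $n$, $d$, and $\delta$. Control of the dimension also changes the conclusion about rounds. For the smooth class, the order $d\log\log n$ found by Duchi et al. describes only batches that are at least exponentially large in $d$. We give a formula that covers every batch size $n\ge Cd$.

Limited adaptivity has been studied in several neighboring models. Perchet et al. (2016), Gao et al. (2019), and Feng et al. (2022) treat cumulative regret in batched bandits. Work on parallel optimization, including Nemirovski (1994), Woodworth et al. (2018), and Bubeck et al. (2019), mainly concerns high dimension with polynomially many queries per round. Agarwal et al. (2012) and Shamir (2013) give dimension-explicit lower bounds for fully sequential methods. Recently, Loginov et al. (2026) found the sharp total number of noisy evaluations for highly smooth strongly convex functions, along with round lower bounds in fixed dimension. These results do not determine the error for a prescribed $M$. Our error criterion is the minimax quantile, studied systematically by Ma et al. (2024).

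**Notation.** Let $\mathbf D=[0,1]^d$. We write $|x|$ for the Euclidean norm and $\|x\|=|x|/\sqrt d$, so that $\mathbf D$ has diameter one in $\|\cdot\|$. Also $[k]=\{1,\dots,k\}$, $t_+=\max(t,0)$, and $\log_+t=(\log t)_+$. Sums and differences of sets are in the Minkowski sense.

## 2. Problem Formulation

In each of $M$ rounds, an algorithm chooses $n$ points of $\mathbf D$ using earlier answers and its own randomness. After the last round it outputs $\widehat X\in\mathbf D$. We use the function classes of Duchi et al. (2018):

i. $\mathcal F_L$ consists of the convex functions on $\mathbf D$ that are $L$-Lipschitz for $|\cdot|$.

ii. $\mathcal F_{H,\lambda}$ consists of those with $\lambda|x-x'|^2\le\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le H|x-x'|^2$ on $\mathbf D$.

An oracle in $\mathcal O_0$ returns $f(x)$ plus noise. An oracle in $\mathcal O_1$ also returns a subgradient plus noise; for smooth $f$ the subgradient is $\nabla f(x)$. Noise is centered and $\sigma^2$-subgaussian in each direction. Each answer is drawn independently from a law that depends on $f$ and the query point.

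Write $f^\star=\min_{\mathbf D}f$. For $0<\delta\le1/10$, let $\mathfrak M_{M,\delta}(\mathcal F,\mathcal O)$ be the infimum of the $\epsilon$ for which some algorithm satisfies
$$\mathbb P\big(f(\widehat X)-f^\star>\epsilon\big)\le\delta$$
for every $f\in\mathcal F$ and every oracle in $\mathcal O$.

We fix $\sigma,L>0$ and $H>\lambda>0$. **The constants $c,C$, and those implicit in $\asymp$, depend only on these four parameters.** They may change from line to line, and we absorb polynomials in $d$ into $C^d$. Set
$$N=\frac n{\log(1/\delta)},\qquad m=\min(M,d),$$
and assume $N\ge3$. For $p\in\{2,4\}$ define
$$\beta=\frac d{d+p},\qquad M_p=\frac{\log\log N}{\log(1/\beta)},\qquad \varrho_p=\left(\frac{N^{-(1-\beta^M)}}{1+(M-M_p)_+}\right)^{1/p}.$$
The rate $R(\mathcal F,\mathcal O)$ is given by the following table.

| | $\mathcal O_0$ | $\mathcal O_1$ |
|---|---|---|
| $\mathcal F_L$ | $\sqrt d\,\varrho_2$ | $\sqrt d\,\big(N^{-M/d}+(NM)^{-1/2}\big)$ |
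| $\mathcal F_{H,\lambda}$ | $d\,\varrho_4^2$ | $d\,\varrho_2^2$ |

In each of the three cases involving $\varrho_p$, the symbol $p$ denotes the index shown.

## 3. The main ideas

This section is informal. The proofs are in the appendices.

### 3.1. Attaining the rates

Our algorithms use one batch to simulate many steps of a sequential method, as Bubeck et al. (2019) do in a different regime. Suppose that halving the uncertainty at scale $2^{-j}$ costs $2^{pj}$ samples. Starting from scale $2^{-i}$, there are about $2^{d(j-i)}$ places where those samples may be needed, and we sample all of them in advance. Only the estimates that the simulation reads must be accurate, so no union bound over places is needed. If a round wastes a factor $C^d$ in sample size, it loses only a constant factor in accuracy. Later rounds damp this loss geometrically at rate $\beta$, which gives the factor $C^m$.

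Noisy subgradients of a Lipschitz function need a further argument. We recover function differences by integrating subgradients against a vector field. The variance is controlled by the energy of the field, as in the classical bounds on effective resistance. This energy depends on the shape of the sublevel sets, and no fixed amount of accuracy is gained in each round.

We therefore track a potential. If the sublevel set at relative accuracy $\epsilon$ were a box with sides $e^{-b_1},\dots,e^{-b_d}$, the potential would be
$$\Psi=\sum_{i=1}^d\frac y{y+b_i},\qquad y=\log(\epsilon\sqrt N).$$
It starts at $d$, and we show that it drops by about two per round. Approximating a general convex set by a box can cost $d^{\Theta(d)}$ in volume, which is too much. We define the $b_i$ through mixed volumes instead, and compare nested sets with the reverse Khovanskii–Teissier inequality (Lehmann and Xiao, 2017; Jiang and Li, 2023).

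### 3.2. Limits on every algorithm

We hide the minimizer in nested balls, following Smith et al. (2017) and Duchi et al. (2018). The recursion for the radii that leads to $\beta^M$ also comes from the latter paper. Our analysis compares the real interaction with a fictitious one in which round $t$ can reveal only the first $t$ centers. In the fictitious interaction, the queries of round $t$ are independent of the offset of the $t$th ball. A single relative entropy calculation then handles all rounds and all sample sizes.

## 4. Lower Bounds

We first state the lower bound, which is proved in Appendix A.

**Theorem 1** *For each of the four pairs $(\mathcal F,\mathcal O)$, all $d,M\ge1$, all $\delta\le1/10$, and all $N\ge3$,*
$$\mathfrak M_{M,\delta}(\mathcal F,\mathcal O)\ge c^{\min(M,d)}R(\mathcal F,\mathcal O).$$
*The bound holds already for Gaussian noise.*

Two remarks relate this to earlier work.

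1. Taking $\delta=1/10$ and applying Markov's inequality gives the same bound for the expected minimax risk. This strengthens all three parts of Theorem 2 of Duchi et al. (2018). It removes the subpolynomial factors and the restriction on $M$, and it makes the dependence on $d$ explicit.

2. The exponential factor cannot be dropped in general. For the smooth class with $n=d^2$, $M\le\log n$, and large $d$, we have $R\asymp d$. Theorem 3 below gives error at most $Cde^{-cM}$ in this range.

## 5. Upper Bounds

The next theorem matches Theorem 1. Its proof occupies Appendices B through E.

**Theorem 2** *Let $d,M\ge1$, $\delta\le1/10$, and $N\ge3$. For $\mathcal F_{H,\lambda}$, assume also that $N\ge C_0d$ for a sufficiently large constant $C_0$. Then, for each of the four pairs,*
$$\mathfrak M_{M,\delta}(\mathcal F,\mathcal O)\le C^{\min(M,d)}R(\mathcal F,\mathcal O).$$

Thus $R$ is the exact order of the minimax error whenever either $M$ or $d$ is bounded. In fixed dimension, the three rates involving $\varrho_p$ say that the first $M_p$ rounds are spent locating the minimizer, and only later rounds add to the effective sample size. The fourth case is different: exactly $\lceil d/2\rceil$ rounds are necessary and sufficient for error $O_d(n^{-1/2})$. No logarithm appears even at the critical value $M=d/2$.

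For the smooth class, the number of rounds can be determined with no exponential slack. The proof is in Appendix F.

**Theorem 3** *Let $\mathcal F=\mathcal F_{H,\lambda}$, with $p=4$ for $\mathcal O_0$ and $p=2$ for $\mathcal O_1$. Let $n\ge C_0d$ and $0<\epsilon\le d$, and put $\nu=n(\epsilon/d)^{p/2}$. The least $M\ge1$ with $\mathfrak M_{M,1/10}\le\epsilon$ satisfies*
$$M\asymp1+d\log\frac{d+\log n}{d+\log_+\nu}+\frac1\nu .$$

The accuracy of $n$ fully sequential queries corresponds to $\nu\asymp1$. Reaching it takes $\Theta(d\log(1+\frac{\log n}d))$ rounds. This is $\Theta(\log n)$ when $\log n\le d$, and $\Theta(d\log\log n)$ when $\log n\ge d^2$.

Several questions remain. We do not identify the best base of the exponential in Theorems 1 and 2, and we have no analogue of Theorem 3 for Lipschitz functions. Our upper bounds, like those of Duchi et al., hold in probability and use the problem parameters. We make no claim about computational efficiency.

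## Appendix A. Proof of Theorem 1

We use independent $\mathsf N(0,\sigma^2)$ noise in every coordinate. For $\mathcal F_L$, the first-order oracle uses the subgradient of least norm.

### A.1. The information bound

Fix $T\in[M]$, a constant $0<\theta\le1/8$, and radii $\rho_0=1$ and $0<\rho_t\le\rho_{t-1}/4$ for $t\in[T]$. Let $u_0$ be the center of $\mathbf D$, and set
$$u_{t+1}=u_t+\theta\rho_t\xi_{t+1}\quad(0\le t\le T),\qquad B_t=\{x:\|x-u_t\|\le\rho_t\},$$
where the $\xi_t$ are independent and uniform on $[-1,1]^d$. All centers lie in $\mathbf D$, and $\|u_{T+1}-u_t\|\le\rho_t/4$. The ball $B_{t+1}$ lies within distance $3\rho_t/8$ of $u_t$.

**Lemma 4** *For $t\in[T+1]$, let $f_t$ depend only on $u_1,\dots,u_t$, and let $f=f_{T+1}$. Suppose that, for $t\in[T]$, the mean oracle answers for $f$ and $f_t$ agree outside $B_t$ and differ by at most $a_t$ in Euclidean norm inside it. If*
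$$\frac n{2\sigma^2}\left[\sum_{t=1}^T\Big(\frac{3\rho_t}{\theta\rho_{t-1}}\Big)^da_t^2+(M-T)a_T^2\right]\le\frac18\log\frac1\delta,\tag{1}$$
*then for every algorithm there is a choice of centers under which the event $E=\{\|\widehat X-u_{T+1}\|>\theta\rho_T/6\}$ has probability greater than $\delta$.*

**Proof** Let $P$ be the joint law of the centers, transcript, and output when $f$ answers all queries. Let $Q$ be their law when $f_{\min(t,T)}$ answers round $t$.

Under $Q$, for $t\le T$, the vector $\xi_t$ is independent of the pair formed by $u_{t-1}$ and the queries of round $t$. A $\|\cdot\|$-ball of radius $\rho$ has volume at most $(2\pi e)^{d/2}\rho^d\le(6\rho)^d$. Hence each of these queries lies in $B_t$ with probability at most $(3\rho_t/(\theta\rho_{t-1}))^d$. By the chain rule, $D_{\rm kl}(Q\|P)$ is at most the left side of (1).

Likewise, $\xi_{T+1}$ is independent of $(u_T,\widehat X)$ under $Q$, so $Q(E)\ge1-2^{-d}\ge1/2$. Data processing gives $D_{\rm kl}(Q\|P)\ge\frac12\log(1/P(E))-\log2$. Therefore $P(E)\ge\delta^{1/4}/4>\delta$, and some choice of centers does at least as well as this average. ∎

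### A.2. The hard functions

**Lipschitz functions.** Put $s_t=L\sqrt d\,2^{-t}$ and
$$h_t(x)=s_t\|x-u_t\|+\frac14\sum_{k=1}^{t-1}s_k\rho_k,\qquad f_t=\max_{k\in[t]}h_k\in\mathcal F_L.$$
Outside $B_t$,
$$h_{t+1}(x)-h_t(x)\le s_t\Big(-\frac12\|x-u_t\|+\frac{\rho_t}{16}+\frac{\rho_t}4\Big)<0.$$
Since the balls are nested, the function $(\max_{k>t}h_k-h_t)_+$ vanishes outside $B_t$. It is $2s_t$-Lipschitz for $\|\cdot\|$ and dominates $f-f_t\ge0$. We may thus take $a_t=2s_t\rho_t$ for $\mathcal O_0$, and $a_t^2=Cd$ for $\mathcal O_1$.

For $t\le T$ we have $h_t(u_{T+1})\le\min h_{t+1}\le\min h_{T+1}$. It follows that $f(x)-f^\star\ge s_{T+1}\|x-u_{T+1}\|$.

**Smooth functions.** Let $\mu=(H+\lambda)/2$. Fix a smooth function $\chi$ equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Set $f_1(x)=\frac\mu2|x-u_1|^2$ and
$$f_{t+1}(x)=f_t(x)-\mu\,\chi\Big(\frac{\|x-u_t\|}{\rho_t}\Big)\langle u_{t+1}-u_t,x-u_t\rangle.$$
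The correction is supported on $B_t$. Its value, gradient, and Hessian have norms at most $C\theta d\rho_t^2$, $C\theta\sqrt d\rho_t$, and $C\theta$, respectively. Its Hessian vanishes outside the annulus $\rho_t/2\le\|x-u_t\|\le\rho_t$, and these annuli are disjoint. Thus $f\in\mathcal F_{H,\lambda}$ if the constant $\theta$ is small enough. Summing the corrections shows that we may take $a_t^2=Cd^2\rho_t^p$.

By induction, $f_{t+1}$ equals $\frac\mu2|x-u_{t+1}|^2$ plus a constant where $\|x-u_t\|\le\rho_t/2$. Hence $u_{T+1}$ minimizes $f$, and $f(x)-f^\star\ge\frac\lambda2d\|x-u_{T+1}\|^2$.

### A.3. Choosing the radii

Consider first the three cases involving $\varrho_p$. Put $r_t=2^{-t}\rho_t$ for $\mathcal F_L$ and $r_t=\rho_t$ for $\mathcal F_{H,\lambda}$. Let $y_t=\log(Nr_t^p)$, so that $y_0=\log N$ and
$$N(r_t/r_{t-1})^dr_t^p=\exp\Big(\frac{y_t-\beta y_{t-1}}{1-\beta}\Big).$$
Lemma 4 gives error at least $c\sqrt d\,r_T$ for $\mathcal F_L$, or $cdr_T^2$ for $\mathcal F_{H,\lambda}$, provided that $y_{t-1}-y_t\ge p\log8$ and
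$$\sum_{t=1}^T\exp\Big(\frac{y_t-\beta y_{t-1}}{1-\beta}\Big)+(M-T)e^{y_T}\le c_0^d\tag{2}$$
for a small constant $c_0$. It remains to arrange these conditions with $r_T\ge c^m\varrho_p$. Let $A$ be a large constant.

If $M\le d$, take $T=M$ and $y_t=\beta^t\log N-At$. Each decrement is at least $A$, and each summand in (2) is at most $e^{-Ad/4}$. Also $r_M^p\ge e^{-AM}\varrho_p^p$, as required.

If $M>d$, let $T$ be the largest $t\in[M]$ with $\beta^t\log N\ge Ad$, or $T=1$ if there is none. For $t\in[T]$ set
$$y_t=\beta^t\log N-Ad-(T-t).$$
The first decrement is at least $Ad$. The later ones equal $\frac pd\beta^t\log N-1\ge A$. The $t$th summand in (2) is at most $e^{-(A-1)d-(T-t)}$. This settles the case $T=M$.

When $T<M$, lower $y_T$ further to $-Ad-\log(1+M-T)$, so that (2) again holds. Now $\beta^{T+1}\log N<Ad$. This implies $N^{\beta^M}\le e^{Ad}$ and $M_p\le T+Cd^2$. Hence $1+M-T\le Cd^2(1+(M-M_p)_+)$, and $r_T\ge c^d\varrho_p$.

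Finally, consider $(\mathcal F_L,\mathcal O_1)$. For $M\le d/2$, take $T=M$ and $\rho_t=(c_1N^{-1/d})^t$. Condition (1) holds for a small constant $c_1$. The resulting error is at least $c^M\sqrt dN^{-M/d}\ge c^MR/2$.

For $M>d/2$ we have $R\le C^m(NM)^{-1/2}$. Take $\tau=c(NM)^{-1/2}$, and let $Q$ be the law of the interaction with the zero function. One of the events $\{\widehat X_1\le1/2\}$ and $\{\widehat X_1\ge1/2\}$ has $Q$-probability at least $1/2$. On that event, one of the functions $\pm\tau x_1$ has error at least $\tau/2$. Its law $P$ satisfies $D_{\rm kl}(Q\|P)\le nM\tau^2/\sigma^2\le\frac18\log(1/\delta)$. The last step of Lemma 4 completes the proof. ∎

## Appendix B. Proof of Theorem 2: roadmap

We reduce the three rates involving $\varrho_p$ to a scheduling lemma, whose hypothesis is verified in Appendices C and D. Appendix E treats $(\mathcal F_L,\mathcal O_1)$. We use the standard median device (Nemirovski and Yudin, 1983): from $C\log(1/\delta')$ independent copies of an estimate with root mean square error $\rho$, one obtains error at most $C\rho$ with probability $1-\delta'$.

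A *refinement scheme* has states at levels $j=0,1,\dots$, a notion of validity, and a valid initial state at level zero. For any $j>i$ and $\delta'\le1/10$, it turns a level-$i$ state into a level-$j$ state using at most
$$C^d\,2^{d(j-i)+pj}\log(1/\delta')\tag{3}$$
nonadaptive queries. If the input is valid, the output must be valid with probability at least $1-\delta'$.

**Lemma 5** *With $M$ rounds of $n$ queries, a refinement scheme reaches a predetermined level $j$ with $2^{-j}\le C^m\varrho_p$. The final state is valid with probability at least $1-\delta$.*

**Proof** Let $T=\min(M,\lceil M_p\rceil)$. In round $t\le T$, use $\delta'=\delta2^{-(T-t+2)}$, so that $\log(1/\delta')\le2e^{T-t}\log(1/\delta)$. Move to the highest level $j_t$ for which (3) is at most $n$, and stay put if there is none. Write $y_t=\log(N2^{-pj_t})$. Since level $j_t+1$ is unaffordable,
$$y_t\le\beta y_{t-1}+(1-\beta)(Cd+T-t).$$
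We have $d(1-\beta^T)\le pm$ and $\sum_{k<T}(1-\beta)\beta^kk\le m$. Also $\beta^T\log N\le\beta^M\log N+1$. Hence $y_T\le\beta^M\log N+Cm$. If $M\le d$ or $M=T$, then $1+(M-M_p)_+\le2^m$ and we are done.

Otherwise $m=d$, $y_T\le Cd$, and $k=M-T\ge1$ rounds remain. Let $j'$ be the largest integer with $2^{pj'}\le A^{-d}Nk$, where $A$ is a large constant. If $j'>j_T$, advance to $j'$ one level at a time. Give the step to level $j$ failure probability $\delta2^{-(j'-j+2)}$, and spread its queries over as many rounds as needed. The number of rounds used is at most
$$(j'-j_T)+C^d2^{pj'}/N\le\tfrac12\log_2k+k/2\le k.$$
The final level satisfies $2^{-pj}\le C^d/(Nk)\le C^d\varrho_p^p$. All failure probabilities sum to at most $\delta$. ∎

## Appendix C. Smooth Functions with Either Oracle

Mollifying on interior subcubes shows that $\nabla f$ is $H$-Lipschitz on $\mathbf D$ and that $x\mapsto x-\nabla f(x)/H$ is $q$-Lipschitz, where $q=1-\lambda/H$. Let $x^\star$ be the minimizer, which may lie on the boundary.

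### C.1. Estimating a gradient

For $\mathcal O_0$ we use a randomized orthogonal design, related to the random frames of Loginov et al. (2026). A Hadamard design keeps the queries inside the cube.

**Lemma 6** *For $x\in\mathbf D$ and $0<\rho\le1$, at most $C(d+\rho^{-p})$ nonadaptive queries give an estimate $\widehat g$ with $\mathbb E\|\widehat g-\nabla f(x)\|^2\le\rho^2$.*

**Proof** For $\mathcal O_1$, average the noisy gradients. For $\mathcal O_0$, let $h=c\rho\le1/2$ and project $x$ onto $[h,1-h]^d$. The resulting point $x'$ satisfies $\|\nabla f(x')-\nabla f(x)\|\le Hh$.

Let $k$ be the least power of two exceeding $\max(d,h^{-4})$. Take $d$ nonconstant columns of the Sylvester–Hadamard matrix of order $k$, and multiply them by independent random signs. Each row $\xi^l$ is then uniform on $\{\pm1\}^d$. Query $x'+h\xi^l$, call the answer $Y_l$, and put $\widehat g=(kh)^{-1}\sum_lY_l\xi^l$.

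Let $r(\xi)=f(x'+h\xi)-h\langle\nabla f(x'),\xi\rangle$. The columns are orthogonal and sum to zero. Bessel's inequality, applied to the vector $(r(\xi^l)-\mathbb Er)_l$, therefore gives
$$\mathbb E|\widehat g-\nabla f(x')|^2\le\frac{\operatorname{Var}r}{h^2}+\frac{d\sigma^2}{kh^2}.$$
Flipping $\xi_i$ changes $r$ by at most $2h|\partial_if(x'+h\xi)-\partial_if(x')|+2Hh^2$. By the Efron–Stein inequality, $\operatorname{Var}r\le4H^2dh^4$. The displayed error is thus at most $Cdh^2$. ∎

### C.2. The refinement scheme

Let $x^+$ be the projection of $x-\widehat g/H$ onto $\mathbf D$, and let $\zeta=\|\widehat g-\nabla f(x)\|$. Then
$$\|x^+-x^\star\|\le q\|x-x^\star\|+\zeta/H,\qquad f(x^+)-f^\star\le Cd\,(\|x-x^\star\|+\zeta)^2.\tag{4}$$
The first bound holds because projection is nonexpansive. For the second, convexity and the optimality condition for the projection give
$$f(x^+)-f^\star\le\langle\nabla f(x^+)-\widehat g-H(x^+-x),\,x^+-x^\star\rangle,$$
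and we apply the Cauchy–Schwarz inequality.

A level-$j$ state is a point $x\in\mathbf D$. It is valid if $\|x-x^\star\|\le2^{-j}$ and, when $j\ge1$, also $f(x)-f^\star\le Cd4^{-j}$. Fix $k_0$ with $q^{k_0}\le1/4$. By (4), $k_0$ steps with $\zeta\le\lambda2^{-l}/4$ take a valid level-$l$ state to a valid level-$(l+1)$ state. These iterates stay within $2^{-l}$ of $x^\star$.

Starting from a valid level-$i$ point, all subsequent iterates therefore lie within $2^{1-i}$ of that point. For each $i\le l<j$, choose a $c2^{-l}$-net of this part of $\mathbf D$, with at most $C^d2^{d(l-i)}$ points. At each net point compute $k_0$ independent gradient estimates, each with accuracy $c2^{-l}$ and failure probability $\delta'2^{l-j}/k_0$. By Lemma 6, the total number of queries is at most
$$\sum_{l=i}^{j-1}C^d2^{d(l-i)}(d+2^{pl})(j-l+1)\log(1/\delta'),$$
which is bounded by (3).

Now run the steps without further queries, using an unread estimate at the nearest net point each time. That estimate is independent of the preceding iterates. A union bound over the estimates read gives failure probability at most $\delta'$.

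Lemma 5 now proves Theorem 2 for $\mathcal F_{H,\lambda}$ if its final level is positive. If that level is zero, take instead a single step with $\zeta\le1$. This is affordable because $N\ge C_0d$, and (4) gives error at most $Cd\le C^md\varrho_p^2$. ∎

## Appendix D. Lipschitz Functions with a Zeroth-Order Oracle

Write $S(\epsilon)=\{x\in\mathbf D:f(x)\le f^\star+\epsilon\}$, $\epsilon_j=L\sqrt d\,2^{-j}$, and $S_j=S(\epsilon_j)$. For $0<\tau\le1$, convexity shows that $S(\tau\epsilon)$ contains a translate of $\tau S(\epsilon)$.

Call a convex body $K$ a *bracket at level $j$* if $S_j\subset K\subset\mathbf D$ and $S_j$ contains a translate of $K/24$. The cube $\mathbf D$ is a bracket at level zero.

### D.1. Advancing by one level

When working with a body $K$, we place the origin at its centroid, so that $-K\subset dK$ (Schneider, 2014). Put $\eta=1/216$. Choose a maximal $\eta$-separated subset of $K$ for the norm with unit ball $K\cap(-K)$. Let $\mathcal N$ consist of those of its points $a$ with $a+\eta K\subset K$. Comparing volumes gives $|\mathcal N|\le(1+2d/\eta)^d$. For $a\in\mathcal N$ define
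$$F(a)=\mathbb Ef(a+\eta U),\qquad U\text{ uniform on }K.$$

**Lemma 7** *Let $K$ be a bracket at level $j$. Suppose we know numbers $\widehat F(a)$ with $|\widehat F(a)-F(a)+w|\le\epsilon_j/2$ on $\mathcal N$, for some unknown constant $w$. Then we can construct a bracket $K'\subset K$ at level $j+1$ and a point $x_0\in S(4\epsilon_j)$.*

**Proof** Write $\epsilon=\epsilon_j$ and
$$P(\tau)=\operatorname{conv}\{a\in\mathcal N:\widehat F(a)\le\min\widehat F+\tau+\epsilon\}.$$
Additive constants do not affect this set, so assume $w=f^\star=0$.

Suppose $x+3\eta K\subset K\cap S(\tau)$. For each $z\in x+\eta K$, the separated set has a point $a$ with $\pm(z-a)\in\eta K$. Then $a+\eta K\subset x+3\eta K$, so $a\in\mathcal N$ and $F(a)\le\tau$. Since $\min\widehat F\ge-\epsilon/2$, we get $a\in P(\tau)$. Thus $x+\eta K\subset P(\tau)+\eta K$. Comparing support functions yields
$$x+3\eta K\subset K\cap S(\tau)\quad\Longrightarrow\quad x\in P(\tau).\tag{5}$$

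The set $S(\epsilon)\subset K$ contains a translate of $9\eta K$. The preceding argument therefore gives $\min F\le\epsilon$, and so $\min\widehat F\le3\epsilon/2$. Jensen's inequality gives $f(a)\le F(a)$. It follows that $P(\tau)\subset K\cap S(\tau+3\epsilon)$.

By (5), $P(\epsilon)$ contains a translate of $6\eta K$. Choose any $x_0$ with $x_0+6\eta K\subset P(\epsilon)\subset K\cap S(4\epsilon)$. For every $x\in S(\epsilon)$, convexity gives
$$\frac{x+x_0}2+3\eta K\subset K\cap S(3\epsilon).$$
By (5) again, $K'=K\cap(2P(3\epsilon)-x_0)$ contains $S(\epsilon)$. Also $(K'+x_0)/2\subset S(6\epsilon)$. Shrinking by a factor of $12$ places a translate of $K'/24$ in $S(\epsilon/2)$. ∎

Suppose one sample gives unbiased estimates of all $F(a)-w$, with second moments at most $v\epsilon_j^2$ for some $v\ge1$. The median device and a union bound over $\mathcal N$ show that
$$C^dv\log(1/\delta')\tag{6}$$
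independent samples suffice to apply Lemma 7 with probability $1-\delta'$.

### D.2. The refinement scheme

A valid state is a bracket together with a point of error at most $8\epsilon_j$. From a level-$i$ bracket $K_i$, query uniform points $X\in K_i$, and pair each with a query at the center of $\mathbf D$. Let $Y,Y'$ be the answers. For a later bracket $K_l\subset K_i$,
$$(Y-Y')\,\frac{\operatorname{vol}K_i}{\operatorname{vol}(\eta K_l)}\,\mathbf 1\{X\in a+\eta K_l\}$$
is unbiased for $F(a)$ minus the value of $f$ at the center. Its second moment is at most $C^d\operatorname{vol}K_i/\operatorname{vol}K_l$, and
$$\frac{\operatorname{vol}K_i}{\operatorname{vol}K_l}\le24^d\,\frac{\operatorname{vol}S_i}{\operatorname{vol}S_l}\le24^d2^{d(l-i)}.$$
We may thus take $v=C^d2^{d(l-i)}4^l$ in (6). Use a separate block of samples for each $i\le l<j$, with failure probability $\delta'2^{l-j}$. The total cost is bounded by (3) with $p=2$. Lemma 5 proves Theorem 2 for $(\mathcal F_L,\mathcal O_0)$. ∎

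## Appendix E. Lipschitz Functions with a First-Order Oracle

We keep the brackets and notation of Appendix D.

### E.1. Measuring shape by mixed volumes

Let $B=[-1,1]^d$. For an origin-symmetric convex body $W$, let $V_k(W)$ be the mixed volume of $k$ copies of $W$ and $d-k$ copies of $B$, divided by $\operatorname{vol}B$. Define
$$b_k(W)=\log\frac{V_{k-1}(W)}{V_k(W)},\qquad g_W(z)=\sum_{k=1}^d(z-b_k(W))_+ .$$
We use standard facts about mixed volumes (Schneider, 2014). The Alexandrov–Fenchel inequality gives $b_1\le\dots\le b_d$. Hence $g_W(z)=\max_{0\le k\le d}(\log V_k(W)+kz)$, which is increasing in $W$. Also $b_k(\tau W)=b_k(W)-\log\tau$, $b_k(B)=0$, and $b_1$ is decreasing in $W$.

The Rogers–Shephard inequalities give $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$ for convex bodies $K$. For symmetric convex bodies $A,A'$, they and the elementary reverse bound give
$$\operatorname{vol}A\operatorname{vol}A'\le\operatorname{vol}(A+A')\operatorname{vol}(A\cap A')\le4^d\operatorname{vol}A\operatorname{vol}A'.$$
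Since $\operatorname{vol}(W+rB)/\operatorname{vol}(rB)=\sum_k\binom dkV_k(W)r^{-k}$, we obtain
$$4^{-d}e^{g_W(z)}\le\frac{\operatorname{vol}W}{\operatorname{vol}(W\cap e^{-z}B)}\le2^de^{g_W(z)}.\tag{7}$$

The next lemma substitutes for monotonicity of the individual $b_k$.

**Lemma 8** *If $W'\subset W$ and $0\le j<k\le d$, then*
$$\sum_{i=j+1}^k\big(b_i(W')-b_i(W)\big)\ge-\log\binom kj.$$

**Proof** For $j=0$ this is monotonicity of $V_k$. For $j\ge1$ we use Theorem 1.1 of Jiang and Li (2023). It states that nef divisors $A_1,A_2,A_3$ on a $k$-dimensional projective variety satisfy
$$\binom kj(A_2^jA_1^{k-j})(A_1^jA_3^{k-j})\ge(A_1^k)(A_2^jA_3^{k-j}).$$

The same inequality holds for convex bodies, with each product read as a mixed volume completed by $d-k$ copies of $B$. Indeed, by continuity and homogeneity we may assume that all bodies involved are lattice polytopes with one normal fan, defining very ample divisors on its complex toric variety. Their intersection numbers are $d!$ times their mixed volumes (Fulton, 1993, Section 5.4). By Bertini's theorem, $d-k$ general members of the linear system of $B$ cut out a $k$-dimensional variety. We apply the cited theorem there.

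Take $(A_1,A_2,A_3)=(W',W,B)$, and bound the first mixed volume using $W'\subset W$. This gives $\binom kjV_k(W)V_j(W')\ge V_k(W')V_j(W)$, which is the claim. ∎

### E.2. Estimating values from subgradients

For symmetric bodies $W\subset\overline W$, put
$$J(\overline W,W)=\int_{b_1(W)}^\infty\exp\Big(-z+\tfrac12g_{\overline W}(z)-\tfrac12g_W(z)\Big)\,dz.$$
The logarithm of the integrand is $(d+1)$-Lipschitz in $z$.

**Lemma 9** *For each convex body $\overline K\subset\mathbf D$ there is a randomized query with the following property. For every convex body $K\subset\overline K$, one such query gives unbiased estimates of $F(a)-w$ for all $a\in\mathcal N$, where $w$ does not depend on $a$. Their second moments are at most $C^dJ(\overline K-\overline K,K-K)^2$.*

**Proof** Write $W=K-K$ and $\overline W=\overline K-\overline K$. Let $\pi:\mathbb R^d\to\mathbf D$ fold space onto the cube by repeated reflection in its faces. Then $\tilde f=f\circ\pi$ is an $L$-Lipschitz extension of $f$.

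Draw $X$ uniformly from $\Omega=\overline K+\overline W$, whose volume is at most $2^d\operatorname{vol}\overline W$. Query $\pi(X)$ and undo the reflections in the returned subgradient. The resulting vector $Z$ satisfies $\mathbb E[Z\mid X]=\nabla\tilde f(X)$ and $\mathbb E[|Z|^2\mid X]\le L^2+d\sigma^2$ almost surely. For a vector field $v$ supported on $\Omega$, the statistic $\operatorname{vol}(\Omega)\langle Z,v(X)\rangle$ is thus unbiased for $\int\langle\nabla\tilde f,v\rangle$. Its second moment is at most $Cd\operatorname{vol}(\Omega)\|v\|_{L^2}^2$.

We now construct $v$. Let $z_l=b_1(W)+l$ and $r_l=e^{-z_l}$ for $l\ge0$. Take $G_l$ uniform on $\overline W\cap r_lB$ and $U$ uniform on $K$, all independent. Consider the polygonal path
$$\eta U+G_0\ \to\ a+\eta U+G_0\ \to\ a+\eta U+G_1\ \to\ a+\eta U+G_2\ \to\cdots.$$
It stays in $\Omega$ and converges to $a+\eta U$. The expected increments of $\tilde f$ therefore sum to $F(a)-w$, where $w=\mathbb E\tilde f(\eta U+G_0)$.

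Because $a\in W$ and $V_1(W)=d^{-1}\sum_i\max_{x\in W}x_i$, the first segment has length at most $dr_0$. The segment involving $G_l$ and $G_{l+1}$ has length at most $2dr_l$. Give these segments indices $0$ and $l$, respectively.

At any fixed time on a segment of index $l$, the position is $\eta U+\tau G_k$ plus an independent vector, for some $\tau\in[1/2,1]$ and $k\in\{l,l+1\}$. Each set $\eta K\cap(x+r_kB)$ lies in a translate of $2(W\cap r_kB)$. The density of the position is therefore at most
$$\frac{2^d\operatorname{vol}(W\cap r_kB)}{\operatorname{vol}(\eta K)\,2^{-d}\operatorname{vol}(\overline W\cap r_kB)}\le\frac{C^d}{\operatorname{vol}\overline W}\,e^{g_{\overline W}(z_l)-g_W(z_l)}=:D_l,$$
where we used (7).

For one segment, let $\varphi$ be the density of the position at a uniform time. Define its field at $x$ as $\varphi(x)$ times the conditional mean of the segment's displacement, given that position. The position has a density, so $\tilde f$ is almost surely differentiable there. By the fundamental theorem of calculus, the field integrates against $\nabla\tilde f$ to the expected increment. Its $L^2$ norm is at most $2dr_l\sqrt{D_l}$.

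Let $v$ be the sum of these fields. Then
$$\sqrt{\operatorname{vol}\Omega}\,\|v\|_{L^2}\le C^d\sum_{l\ge0}\exp\Big(-z_l+\tfrac12g_{\overline W}(z_l)-\tfrac12g_W(z_l)\Big)\le C^dJ(\overline W,W).\qquad∎$$

### E.3. The potential

For $W\subset B$ and $y>0$, define
$$\Sigma(y,W)=\sum_{i=1}^d\frac1{y+b_i(W)},\qquad\Psi(y,W)=y\,\Sigma(y,W).$$

**Lemma 10** *Let $W'\subset W\subset e^\Delta W'$, $W\subset B$, and $y\ge d$. Write $\Sigma=\Sigma(y,W')$. Then $\Sigma\ge\Sigma(y+\Delta,W)$. Moreover, there is an absolute constant $C_*$ such that*
$$\Psi(y+\Delta,W)-\Psi(y,W')\le2-5\Sigma\quad\Longrightarrow\quad J(W,W')\le C_*d\,e^y.$$

**Proof** Put $p_i=y+b_i(W)$ and $q_i=y+b_i(W')$. Both sequences are nondecreasing and at least $y$. Define
$$\alpha_i=q_i-p_i,\qquad\gamma_i=\Delta-\alpha_i,\qquad\theta_i=\frac{\alpha_i}{q_i},\qquad\omega_i=\frac{y+\Delta}{p_i+\Delta}-\frac y{q_i}.$$
For an index set $I$, write $\alpha(I)=\sum_{i\in I}\alpha_i$, and similarly for the other sequences. The drop in potential is $\omega([d])$.

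*Step 1: sums over intervals.* Apply Lemma 8 to $W'\subset W$ and to $W\subset e^\Delta W'$. Both $\alpha$ and $\gamma$ have nonnegative prefix sums. Their sums over any interval ending at $k$ are at least $-k$, and each single term is at least $-\log d$. Summation by parts against nonnegative, nonincreasing weights gives
$$\Sigma-\Sigma(y+\Delta,W)=\sum_i\frac{\gamma_i}{q_i(p_i+\Delta)}\ge0,$$
which is the first claim. In the same way,
$$0\le\alpha([j])\le x\,\theta([j])\qquad\text{for }x\ge q_j.\tag{8}$$

Let $I$ be an interval and $(a_i)$ a nondecreasing sequence in $[0,1]$. For $s,t>0$, the set $\{i\in I:a_i>s,\ 1/q_i>t\}$ is an interval. If nonempty, it ends at or before $\#\{i:1/q_i>t\}$. Integrating the interval bound over $s\in(0,1)$ and $t>0$ gives $\sum_{i\in I}\gamma_ia_i/q_i\ge-\Sigma$. The same holds for $\alpha$. Since
$$\omega_i=\theta_i+\frac{p_i-y}{p_i+\Delta}\cdot\frac{\gamma_i}{q_i},$$
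we conclude that $\omega(I)\ge\theta(I)-\Sigma\ge-2\Sigma$.

Now assume $\omega([d])\le2-5\Sigma$. Splitting $[d]$ into intervals gives
$$\theta([k])\le2-\Sigma\quad(0\le k\le d),\qquad\omega_j+\theta_{j+1}+\theta_{j+2}\le2\quad(1\le j\le d-2).\tag{9}$$

*Step 2: the integrand is bounded.* Substituting $x=y+z$, we have
$$e^{-y}J(W,W')=\int_{q_1}^\infty e^{-\Gamma(x)/2}\,dx,\qquad\Gamma(x)=2x-\sum_i(x-p_i)_++\sum_i(x-q_i)_+.$$
Fix $x\ge q_1$ and let $k=\#\{i:p_i<x\}$. Then
$$2x-\Gamma(x)\le\sum_{i\le k}\big(\min(x,q_i)-p_i\big)\le x\,\theta([k])\le2x.$$
The middle inequality uses (8) for the initial indices with $q_i\le x$, and $x-p_i\le x\theta_i$ for the others. Thus $\Gamma\ge0$.

The points $p_i,q_i$ cut $[q_1,\infty)$ into at most $2d$ intervals. On each, $\Gamma$ is affine with integer slope. An interval with nonzero slope contributes at most $2$ to the integral. The unbounded interval has slope two.

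*Step 3: intervals with zero slope.* Let $(u,v)$ be such an interval, of length $\ell$, and let $j=\#\{i:q_i\le u\}\ge1$. Exactly $j+2$ of the $p_i$ are at most $u$, and $q_{j+1},q_{j+2}\ge v$. On this interval,
$$\Gamma=p_{j+1}+p_{j+2}-\alpha([j]).$$
Put
$$\mu=\frac{p_{j+1}}{q_{j+1}}+\frac{p_{j+2}}{q_{j+2}}=2-\theta_{j+1}-\theta_{j+2}.$$
By (8) and (9), $0\le\theta([j])\le\mu-\Sigma$. Hence $\mu\ge1/q_j$ and $\alpha([j])\le\mu q_j$. It follows that $\Gamma\ge\mu v-\mu u=\mu\ell$. If $\mu\ge1/10$, the interval contributes at most $\ell e^{-\ell/20}$, which is bounded.

Suppose $\mu<1/10$. Then $q_{j+1}\ge10p_{j+1}$, so
$$\Delta=\alpha_{j+1}+\gamma_{j+1}\ge9p_{j+1}-\log d\ge8p_j.$$
Therefore $8/9-y/q_j\le\omega_j\le\mu<1/10$, using (9). This forces $q_j\le2y$. We now have both $\Gamma\ge\ell/(2y)$ and $\Gamma\ge2y-2\mu y\ge y$. Consequently $\Gamma\ge\sqrt{\ell/2}$, and the contribution $\ell e^{-\Gamma/2}$ is again bounded by an absolute constant. ∎

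### E.4. The algorithm and its analysis

First assume $M\le d$. Let $N_1=A^{-d}N$ for a large constant $A$, and let $j_0=0$. Round $t$ starts with the bracket $K_i$, where $i=j_{t-1}$. It draws $n$ independent queries from Lemma 9 with $\overline K=K_i$. For $j=i,i+1,\dots$, it then proceeds as follows.

1. Compute $\kappa_j=4^jJ(K_i-K_i,K_j-K_j)^2$ and $\bar\kappa_j=\max_{i\le l\le j}2^{j-l}\kappa_l$.
2. If $\bar\kappa_j>N_1$, end the round with $j_t=j$.
3. Otherwise use unread samples to estimate $F$, with failure probability $\delta_j=\delta\bar\kappa_j/(2MN_1)$. Apply Lemma 7 to obtain $K_{j+1}$.

The output is the last point supplied by Lemma 7. If there is none, or if some construction is impossible, the output is arbitrary.

**Sample size and confidence.** While the brackets are valid, $K_j-K_j\supset2^{-j}B$. Hence $J(K_i-K_i,K_j-K_j)\ge2^{-j}$ and $\kappa_j\ge1$. The numbers $\bar\kappa_j$ at least double at each step. Thus the round ends, and its $\delta_j$ sum to at most $\delta/M$. By Lemma 9 and (6), the number of samples read is at most
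$$\sum_jC^d\bar\kappa_j\log\frac{2MN_1}{\delta\bar\kappa_j}\le C^dN_1\log(1/\delta)\le n.$$
Each block of samples is independent of those already read. The conditional failure probabilities sum to at most $\delta$ along every path, so all steps succeed with probability at least $1-\delta$. We work on this event.

**What stopping implies.** Let $W_j=S_j-S_j$. Then $W_0=B$, and for $l\le j$,
$$W_j\subset W_l\subset2^{j-l}W_j,\qquad W_j\subset K_j-K_j\subset24W_j.$$
Replacing $K_j-K_j$ by $W_j$ changes $g$ by at most $d\log24$ and $b_1$ by at most $\log24$. Therefore $\kappa_l\le C^d4^lJ(W_i,W_l)^2$.

Fix $i\le l\le j$, and let $\phi$ be the integrand in $J(W_i,W_j)$, viewed as a function on $\mathbb R$. It dominates the integrand in $J(W_i,W_l)$. The interval $[b_1(W_l),b_1(W_j)]$ has length at most $(j-l)\log2$. On it, $g_{W_j}=0$ and $g_{W_i}$ has slope at least one, so $(\log\phi)'\ge-1/2$. Also $\phi(b_1(W_j))\le(d+1)J(W_i,W_j)$. Together these facts give
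$$J(W_i,W_l)\le Cd\,2^{(j-l)/2}J(W_i,W_j).$$
Hence $\bar\kappa_j\le C^d4^jJ(W_i,W_j)^2$.

Put $N_2=A_2^{-d}N$ for a sufficiently large constant $A_2$, and let $y_t=\log(2^{-j_t}\sqrt{N_2})$. The stopping rule now implies
$$J(W_{j_{t-1}},W_{j_t})>C_*d\,e^{y_t}\qquad\text{for all }t\in[M].\tag{10}$$

**Summing the progress.** We claim that
$$y_M\le5M+(1-2M/d)_+\,y_0.\tag{11}$$
If $y_M<d$, then $y_M\le\min(d,y_0)\le2M+(1-2M/d)_+y_0$, which suffices.

Otherwise every $y_t$ is at least $d$. Write $\Sigma_t=\Sigma(y_t,W_{j_t})$, and apply Lemma 10 with $\Delta=y_{t-1}-y_t$. It shows that $\Sigma_t$ is nondecreasing, starting from $\Sigma_0=d/y_0$. With (10), it also shows that
$$y_{t-1}\Sigma_{t-1}-y_t\Sigma_t>2-5\Sigma_t.$$
Summing over $t$ gives $(y_M-5M)\Sigma_M\le d-2M$. Since $\Sigma_M\ge d/y_0$, we obtain (11).

The final error is therefore at most
$$8\epsilon_{j_M}=8L\sqrt d\,e^{y_M-y_0}\le C^M\sqrt d\,N^{-\min(M/d,\,1/2)}\le C^MR.$$
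For $M>d$, group the rounds into $d$ blocks of $\lfloor M/d\rfloor$ rounds, and treat each block as one batch. The error is then at most $C^d(NM)^{-1/2}$. This completes the proof of Theorem 2. ∎

## Appendix F. Proof of Theorem 3

Write $y=\log_+\nu\le\log n$ and $\Lambda=\log\frac{d+\log n}{d+y}$.

### F.1. Necessity

Suppose $M$ rounds achieve error $\epsilon$. If $M>M_p$, then $M\ge\frac dp\log\log N\ge cd\Lambda$.

If $M\le M_p$, Theorem 1 gives $y\ge\beta^M\log n-Cm$. Since $m\le Cd(1-\beta^M)$, there is a constant $A\ge1$ with
$$y+Ad\ge\beta^M(\log n+Ad).$$
By concavity of the logarithm,
$$M\ge\frac dp\log\Big(1+\frac{\log n-y}{Ad+y}\Big)\ge\frac{d\Lambda}{pA}.$$

For the term $1/\nu$ we use the usual Assouad argument, as in Shamir (2013). Apply the smooth construction of Appendix A.2 in dimension one, with $T=1$, $u_1=1/2$, $\rho_1=\rho$, and $\xi_2=\pm1$. Call the resulting functions $\phi_\pm$. For $v\in\{\pm1\}^d$, the function $f_v(x)=\sum_i\phi_{v_i}(x_i)$ belongs to $\mathcal F_{H,\lambda}$.

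Changing one sign changes each mean answer by at most $C\rho^{p/2}$. For $\rho=c(nM)^{-1/p}$, Pinsker's inequality bounds the total variation distance between neighboring transcript laws by $1/5$. When $v$ is uniform, the signs of $\widehat X_i-1/2$ therefore disagree with at least $2d/5$ of the $v_i$ in expectation. They disagree with at least $d/5$ of them with probability at least $1/4$. Each disagreement costs at least $c\rho^2$. Thus $\epsilon\ge cd(nM)^{-2/p}$, which means $M\ge c/\nu$.

### F.2. Sufficiency

Run the scheme of Appendix C with $\delta=1/20$ for $M'=\lceil\Lambda/\log(1/\beta)\rceil\le C(1+d\Lambda)$ rounds. We have
$$\beta^{M'}\log n\le e^{-\Lambda}\log n=y+d(1-e^{-\Lambda})\le y+d\Lambda.$$
By Lemma 5, or trivially if $M'=0$, the level $j$ reached satisfies
$$\log(n2^{-pj})\le y+C(1+d\Lambda).$$
Condition on this state being valid. Let $j'\ge1$ be the least level with $Cd4^{-j'}\le\epsilon/20$. If $j\ge j'$ we are done. Otherwise,
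$$j'-j\le C\big(1+d\Lambda+\log_+(1/\nu)\big),\qquad2^{pj'}\le Cn/\nu.$$

Continue with $k_0$ ordinary projected gradient steps per level. At level $l$, apply Lemma 6 at the current point with accuracy $c2^{-l}$. By Minkowski's inequality, the recursion (4) holds in root mean square. The expected error at level $j'$ is therefore at most $\epsilon/20$. Markov's inequality bounds the total failure probability by $1/10$.

Since $n\ge C_0d$, this phase uses at most
$$\sum_{l=j}^{j'-1}k_0\Big\lceil\frac{C(d+2^{pl})}n\Big\rceil\le C\Big(j'-j+\frac1\nu\Big)\le C\Big(1+d\Lambda+\frac1\nu\Big)$$
rounds. ∎
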